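# Identifying Total Effects from Surrogate Variables with an Unknown Measurement Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that unobserved variables with an unrestricted covariance matrix are measured by surrogate variables through linear equations with uncorrelated errors. Neither the number of unobserved variables nor the surrogates affected by each of them is known. This paper gives a necessary and sufficient graphical condition for two such measurement graphs to impose the same equality constraints on the observed covariance matrix. The graphs are arbitrary. We then determine exactly which error variances take the same value in all fitting models of least dimension, for almost all parameter values. This decides whether the total effect of a mismeasured treatment is identifiable, given a back door set that is observed or identified. All conditions can be checked in polynomial time.

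## 1 INTRODUCTION

### 1.1 BACKGROUND

Kuroki, Cai and Motogaito (2005) showed that a squared total effect can be recovered from surrogates of an unobserved treatment or response. They stressed that one effect may be identifiable when other coefficients are not, and they proposed studying several unobserved variables. Their criteria take the path diagram as given. In their example of hostility and symptom load, this means knowing in advance which questionnaire items respond to which trait. Such knowledge is often the most doubtful part of a study.

When the graph is known, identification has been studied for unrestricted loadings (Anderson and Rubin, 1956; Shapiro, 1985; Bekker and ten Berge, 1997) and for special loading patterns (Bollen, 1989; Reilly, 1995; Bee et al., 2023). For uncorrelated factors, there are dimension bounds and sufficient graphical conditions (Drton et al., 2023; Sturma et al., 2025). When the graph is unknown, the usual results require surrogates that respond to only one unobserved variable or group (Silva et al., 2006; Huang et al., 2022; Kim and Zhou, 2026).

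This paper treats arbitrary unknown measurement graphs. We assume linear equations, uncorrelated errors and a generic covariance matrix for the unobserved variables. We compare models through their equality constraints, as van Ommen and Mooij (2017) and Asiaee et al. (2026) do for mixed graphs.

Theorem 1 classifies all equivalent graphs. After reduction to a standard form, the graph is unique apart from four explicit kinds of exception. Theorem 2 gives the dimension of every model and makes the classification effective. Theorem 3 determines which error variances, and hence which total effects, can be evaluated without knowing the graph.

### 1.2 PROBLEM DESCRIPTION

We describe a graph by listing the surrogates of each unobserved variable. Consider

(a) $\{1,2\},\ \{3,4\},\ \{5\}$;

(b) $\{1,2,4\},\ \{2,3,5\},\ \{1,3,6\}$.

In (a), the treatment and the response have two surrogates each, and variable 5 is an observed covariate. We show that every fitting model of least dimension gives the same total effect.

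In (b), each unobserved variable has a surrogate of its own, and all error variances are identifiable if the graph is known. However, the graph $\{3,5,6\},\{1,4,6\},\{2,4,5\}$ imposes exactly the same constraints and gives different error variances. Our aim is to tell such cases apart for every graph.

## 2 PRELIMINARIES

### 2.1 MEASUREMENT GRAPH

**DEFINITION 1 (MEASUREMENT GRAPH)**

A measurement graph $G$ on $E=\{1,\ldots,n\}$ is an unordered family of subsets $C_h\subseteq E$. The set $C_h$ lists the children of an unobserved variable $Y_h$, which we call a factor. The model is $\boldsymbol X=\Lambda\boldsymbol Y+\boldsymbol\epsilon$, with covariance matrix
$$\Sigma=M+\Psi,\qquad M=\Lambda\Phi\Lambda^\top .$$
The column $\lambda_h$ of $\Lambda$ is real and vanishes outside $C_h$. The matrix $\Phi$ is positive definite, and $\Psi=\mathrm{diag}(\psi_i)$ is positive. The true score of $X_i$ is $X_i^*=X_i-\epsilon_i$. □

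An unrestricted $\Phi$ arises, for example, from a complete directed acyclic graph on the factors. An observed covariate is represented by a factor with one child.

Let $\mathcal X_G$ and $\mathcal V_G$ be the complex Zariski closures of the sets of matrices $M$ and $\Sigma$. Both are irreducible.

**DEFINITION 2 (EQUIVALENCE AND IDENTIFIABILITY)**

Graphs $G$ and $G'$ are equivalent if $\mathcal V_G=\mathcal V_{G'}$. A fit of $\Sigma$ is a graph $G'$ together with parameters that reproduce $\Sigma$. It is minimal if $\dim\mathcal V_{G'}$ is least among all fits. A quantity is *identifiable without the graph* if, for almost all parameters of $G$, it has the same value in all minimal fits of $\Sigma$. □

A point of a variety is generic if every polynomial over $\mathbb Q$ vanishing there vanishes on the variety. Almost all real parameters are generic. If a generic $\Sigma\in\mathcal V_G$ lies in $\mathcal V_{G'}$, then $\mathcal V_G\subseteq\mathcal V_{G'}$. Thus its minimal fits are exactly its fits by graphs equivalent to $G$.

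We write $\mathrm{td}(x)$ for transcendence degree over $\mathbb Q$, and $\mathrm{td}(x/y)$ for that over $\mathbb Q(y)$. The latter is the dimension of the space of all $\partial x$, where $\partial$ ranges over derivations of $\mathbb C$ with $\partial y=0$.

Let $\mu(T)$ be the size of a maximum matching between $T\subseteq E$ and the factors. Deleting the factors missed by a maximum matching of $E$ does not change $\mathcal X_G$. We therefore assume that there are $r=\mu(E)$ factors. For generic $\Lambda$, let $P$ be its column space and let $U=P^\perp$. Put
$$\rho(T)=|T|+\mu(E\setminus T)-r=\dim (P+\mathbb C^T)/P=\dim U|_T .$$
This is a matroid rank function. The closure of $T$ is the largest superset of the same rank, and a *flat* is a set equal to its closure. A *line* is a flat of rank two. The closure of $\emptyset$ is denoted by $L$.

**LEMMA 1**

(a) For a flat $S$, the space $P\cap\mathbb C^S$ is spanned by the $\lambda_h$ with $C_h\subseteq S$. There are $|S|-\rho(S)$ of these.

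(b) $\mathrm{td}(P)=\sum_h\rho(C_h)$.

(c) Replacing each $C_h$ by its closure changes neither $\rho$ nor $\mathcal X_G$. The resulting graph is determined by $\rho$. □

**PROOF.** Let $\Lambda y\in\mathbb C^S$, and let $u\in U$ vanish on $S$. Every derivation gives $u^\top(\partial\Lambda)y=0$, so $u_iy_h=0$ for $i\in C_h$. For each $i\notin S$, some such $u$ has $u_i\ne0$. This proves (a).

The tangent vector $\partial P$ is the map $\lambda_h\mapsto\partial\lambda_h$ modulo $P$. This proves (b).

Let $\bar C_h$ be the closure of $C_h$. As $P$ varies, its bases with $h$-th vector in $\mathbb C^{\bar C_h}$ form a family of dimension $\sum_h|\bar C_h|$, by (a) and (b). They are therefore dense in the enlarged pattern. Finally, (a) determines the multiplicity of each flat by induction on its rank. Q.E.D.

The uniqueness in (c) is that of the maximal presentation of a transversal matroid (Bondy, 1972). From now on, every $C_h$ is taken to be a flat.

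### 2.2 STANDARD GRAPHS

Let $S$ be a flat of rank $s$. Form $G/S$ by adding $s$ factors with children $S$ and taking closures. Its generic column space is $P+\mathbb C^S$, so it treats the variables in $S$ as covariates. Define
$$\Delta(S)=\binom{r+s+1}{2}+\sum_h\{\rho(C_h\cup S)-s\}+n-|S|,\qquad e(S)=\Delta(S)-\dim\mathcal V_G .$$
By Lemma 1, $\Delta(S)=\dim\mathcal X_{G/S}+n-|S|$. The flats of $G/S$ are the flats of $G$ containing $S$, and their values of $\Delta$ are unchanged.

Call $h$ and $C_h$ *inner* for $S$ if $C_h\subsetneq S$. Put $c_h=\rho(C_h\cup S)-\rho(C_h)$, and define
$$m=\#\{h:C_h=S\},\qquad \omega=\sum_{h\text{ inner}}(c_h-1),\qquad \chi=\sum_{C_h\not\subseteq S}c_h .$$
All summands are nonnegative. Also put $f=\dim\mathcal X_G+n-\dim\mathcal V_G$.

**LEMMA 2**

(a) $e(S)\ge0$. If $e(S)=0$, then $G/S$ is equivalent to $G$.

(b) $e(S)=f+\binom{s+1}2+\sum_hc_h-|S|=f+\binom s2-m+\omega+\chi$. In particular, $f\ge|L|$.

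(c) If $T\subset S$ is a flat of rank $s-j$, then
$$e(S)\ge e(T)+\binom{j+1}2+j|T|-|S\setminus T| .$$
Equality requires $\rho(C_h\cup S)=\rho(C_h\cup T)$ whenever $C_h\not\subseteq T$.

(d) Split the factors into graphs $G_1$ and $G_2$. If every set of $G_1$ is contained in every set of $G_2$, then $\mathcal X_G$ is the closure of $\mathcal X_{G_1}+\mathcal X_{G_2}$. □

**PROOF.** For (a), note that $\mathcal V_G\subseteq\mathcal V_{G/S}$ and $\dim\mathcal V_{G/S}\le\Delta(S)$. Parts (b) and (c) follow by substitution and Lemma 1. In (c), each of the $|T|-\rho(T)$ factors inside $T$ contributes $j$. For (d), regress the factors of $G_1$ on those of $G_2$, and absorb the coefficients into the loadings of $G_2$. Q.E.D.

By (d), if $i$ belongs to every $C_h$, a factor whose only child is $i$ can be added or deleted without changing $\mathcal V_G$. Its residual variance is absorbed by $\psi_i$.

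**DEFINITION 3 (STANDARD GRAPH)**

A graph is standard if $|L|\ne1$ and $e(S)\ge1$ for every flat $S\ne L$ with $|S|\ge2$. □

Every graph has an equivalent *standard form*, obtained in two steps.

1. If $|L|=1$, delete the factor with $C_h=L$.
2. If some flat has $|S|\ge2$ and $e(S)=0$, pass to $G/S$ for a largest such flat.

**DEFINITION 4 (EXCHANGE)**

Let $S$ be a flat such that every $C_h$ contains $S$ or is contained in $S$. An exchange is one of the following changes to the inner sets.

(E1) Suppose $\rho(S)=1$ and $|S|=2|L|$. Replace each copy of $L$ by $S\setminus L$.

(E2) Suppose $\rho(S)=3$ and $|S|\le8$, and the inner sets have the form $\{1,2,4\},\{2,3,5\},\{1,3,6\}$. Replace each by its complement in their union.

(E3) Suppose $\rho(S)=3$, and the distinct inner sets are lines $Z_1\cup\{o\},\ldots,Z_g\cup\{o\}$ with the $Z_j$ disjoint. Suppose also that one of the following holds:

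- $g=2$, $|Z_1|=|Z_2|$, and $S$ has one or two further points;
- $g=3$, each $Z_j$ is smaller than the other two together, and $S$ has one further point.

Replace $o$ in all inner sets by one of the further points, $o'$.

The *support* of the exchange is the union of the old and new inner sets. □

Each exchange amounts to a permutation of $S$, so it takes standard graphs to standard graphs.

**DEFINITION 5 (TRIAD)**

Suppose $L=\emptyset$. A triad is a line $S$ of even size that is the union of exactly three flats of rank one, called its classes. It is *critical* if $e(S)=1$. □

### 2.3 LEMMAS

Suppose $L=\emptyset$, and let $S$ be a line with three classes, of sizes $n_1,n_2,n_3$. Class $a$ is the child set of $n_a-1$ factors. Let $K_{ab}$ be the corresponding blocks of $K=\Phi^{-1}$. We shall use the skew-symmetric system
$$\begin{pmatrix}0&K_{12}&-K_{13}\\-K_{21}&0&K_{23}\\K_{31}&-K_{32}&0\end{pmatrix}\begin{pmatrix}\gamma_1\\\gamma_2\\\gamma_3\end{pmatrix}=0, \tag{1}$$
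which has order $|S|-3$. If $G$ is standard and $e(S)=1$, then
$$n_a<|S|/2\qquad(a=1,2,3). \tag{2}$$
This is clear for $n_a=1$, and otherwise follows from Lemma 2(c).

**LEMMA 3**

Let $S$ be a triad, and form $G^+$ by adding $S$ to every $C_h\not\subseteq S$. Then $\dim\mathcal V_G\le\dim\mathcal V_{G^+}\le\Delta(S)-1$.

If $G$ is standard and $S$ is critical, then at a generic parameter of $G^+$ each $\psi_i$, $i\in S$, can be varied with $\Sigma$ fixed. □

**PROOF.** We work in $G^+$, where $\dim\mathcal X_{G^+}+n=\Delta(S)$. There are vectors $u_a$, each with support class $a$, such that $U|_S=\{\sum\alpha_au_a:\sum\alpha_a=0\}$. Since (1) has odd order, it has a nonzero solution. Define a diagonal matrix $\dot D$ on $S$ by $\dot Du_a=\Lambda\gamma_a$.

This matrix is tangent to $\mathcal X_{G^+}$ if some permitted $\dot\Lambda$ satisfies $\dot Du=\Lambda\Phi\dot\Lambda^\top u$ for all $u\in U$. Such a $\dot\Lambda$ exists if $(K\sum\alpha_a\gamma_a)_h=0$ whenever $u$ vanishes on $C_h$. This is trivial when $C_h\supseteq S$, and it is (1) when $h$ is inner. Thus $(M,\Psi)\mapsto\Sigma$ has a singular differential, which proves the bound.

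Now assume (2). If $\gamma_3=0$, then $K_{12}\gamma_2=0$ and $K_{21}\gamma_1=0$, so one of $\gamma_1,\gamma_2$ vanishes. The remaining vector lies in the kernel of a generic matrix, which by (2) has at least as many rows as columns. This is impossible. Hence all $\gamma_a$ are nonzero. They depend only on $K$, so every $\dot d_i$, $i\in S$, is nonzero. Q.E.D.

**LEMMA 4**

An exchange produces an equivalent graph $G'$. □

**PROOF.** Suppose that $k$ points of $S$ lie outside the support. After a change of basis among the factors with $C_h=S$, only $k$ of them affect these points.The other $m-k$ are either absent or have children in the support, so Lemma 2(d) reduces the claim to the case where $E$ is the support. Since $G'$ is a relabeling of $G$, one inclusion suffices.

We use the following observation. Let vectors $u_a$ have supports that meet pairwise in one point, and suppose that $\Sigma u_a$ vanishes outside the support of $u_a$. Then some diagonal $\Psi'$ satisfies $(\Sigma-\Psi')u_a=0$ for all $a$. Indeed, $u_a^\top\Sigma u_b=u_b^\top\Sigma u_a$ gives consistency at the common points.

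*Case (E1).* Applying the observation to one vector shows that both varieties are $\{\det\Sigma_{L,E\setminus L}=0\}$.

*Case (E2), and (E3) with $g=2$.* An inner line $C$ has a complement $\bar C$ of the same size and of rank three. Thus the rows $\Lambda_C$ are independent, while $\Lambda_{\bar C}$ has rank $|C|-1$. Since $\Phi$ is generic, $\Sigma_{C\bar C}$ is singular and any $|C|-1$ of its rows are independent. Its left kernel vector therefore has support exactly $C$.

Apply the observation to these vectors. They span a kernel of the type prescribed by $G'$ in (E2), and by $G'/\{o'\}$ in (E3). The latter graph is equivalent to $G'$.

*Case (E3) with $g=3$.* Put $Z=Z_1\cup Z_2\cup Z_3$, and fix three distinct directions in $\mathbb C^2$. Let $\mathcal W$ consist of the $n\times2$ matrices $V$ whose rows $v_i$ have direction $j$ for $i\in Z_j$, and with $v_o=0$. Define $\mathcal W'$ likewise, with $v_{o'}=0$ instead. Let $F(\Sigma)$ be the determinant of the pairing
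$$\langle V',V\rangle=\sum_{i,l}\sigma_{il}\det(v_i',v_l)$$
on $\mathcal W'\times\mathcal W$. Interchanging $o$ and $o'$ changes $F$ at most by sign. It suffices to show that $\mathcal V_{G/\{o\}}=\{F=0\}$.

A basis of $U$ for $G/\{o\}$ gives a null vector $V\in\mathcal W$, so $F$ vanishes on this variety. Conversely, let $V\ne0$ be a null vector. If $V$ has rank two, then $\langle V',V\rangle$ vanishes identically in $\Sigma$ only when $V'$ is proportional to $V$. There are three possibilities.

- $V$ has rank two and $v_{o'}\neq0$. The pairs $(V,\Sigma)$ form an irreducible vector bundle. At its generic point, $v_i\ne0$ for $i\ne o$, and each row of $\Sigma V$ is a multiple of the corresponding row of $V$. At $o'$ this follows from $\langle V,V\rangle=0$. Hence $\Sigma\in\mathcal V_{G/\{o\}}$.
- $V$ has rank two and $v_{o'}=0$. There are $|Z|-1$ projective parameters and $|Z|+1$ independent equations. These $\Sigma$ have codimension at least two.
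- $V$ has rank one. For some $j$, the block with rows $(Z\setminus Z_j)\cup\{o\}$ and columns $Z_j\cup\{o'\}$ has a kernel. This has codimension $|Z|-2|Z_j|+1\ge2$.

Every component of $\{F=0\}$ has codimension at most one, so only the first possibility gives a component. Q.E.D.

**LEMMA 5**

Let $M\in\mathcal X_G$ and $M'\in\mathcal X_{G'}$ be real generic points such that $D=M'-M$ is diagonal, with support $S_0$. Then, on a set of parameters of $G$ of positive measure, $\Sigma$ has a fit by $G'$ with $\psi_i'\ne\psi_i$ for all $i\in S_0$. □

**PROOF.** The spaces $U|_{S_0}$ and $U'|_{S_0}$ are orthogonal with respect to $D$. Choose a set $I'\subseteq S_0$ of coordinates for the second space. A vector of the first space that vanishes outside $I'$ is zero. Thus the first space has a set of coordinates $I$ disjoint from $I'$.

Let $T$ be diagonal and equal to the identity outside $S_0$. Choose the entries of $TD$ near $t$ on $I$, near $-1/t$ on $I'$, and near $1$ on the rest of $S_0$. For large $t$, the form $TD$ is positive definite on $U|_{S_0}$ and negative definite on $(T^{-1}U')|_{S_0}$. It also makes these spaces orthogonal.

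For generic such $T$, the equations
$$M_1U=0,\qquad (M_1+TD)T^{-1}U'=0$$
therefore have symmetric solutions, which form a coset of $\mathrm{Sym}^2(P\cap TP')$. Add a large positive definite element of that space. Then $M_1$ and $M_1+TD$ are positive semidefinite, with column spaces $P$ and $TP'$. A large $\Psi$ makes both error matrices positive.

The pairs $(T,M_1)$ with $P+TP'=P+P'$ form an irreducible family in which $M_1=M$ occurs. Hence $M_1$ can be chosen generic. The set in question is semialgebraic over $\mathbb Q$ and contains a generic point, so it has positive measure. Q.E.D.

## 3 IDENTIFIABILITY CRITERIA

Fix a generic $\Sigma\in\mathcal V_G$. A *solution* for $G$ is a generic point $(M,\Psi)$ of $\mathcal X_G\times\mathbb C^n$ with $M+\Psi=\Sigma$. Two solutions are *independent* if they are algebraically independent over $\mathbb Q(\Sigma)$. Primes refer to a second graph $G'$.

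**THEOREM 1**

Two standard graphs $G$ and $G'$ are equivalent if and only if one of the following holds:

(i) $G=G'$;

(ii) they differ by one exchange;

(iii) they have a common critical triad $S$ with the same classes, and $G/S=G'/S$.

Moreover, given independent solutions for equivalent standard graphs, put $S_0=\{i:\psi_i\ne\psi_i'\}$. Then one of the cases holds with the following addition. In (i), $S_0\subseteq L$ and $e(L)=0$. In (ii), $S_0$ lies in the support, and equals it for (E2) and (E3). In (iii), $S_0\subseteq S$. □

**PROOF OF THEOREM 1**

Case (ii) is sufficient by Lemma 4. In case (iii), $G^+$ and $G'^+$ have the same closures, and Lemma 3 shows that both graphs are equivalent to $G^+$.

For the converse, take independent solutions and put $D=M'-M$. We count the dimension of such pairs, as Bekker and ten Berge (1997) did for unrestricted loadings.

*Step 1: a common flat.* We have
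$$\hat P:=P+P'=P+\mathbb C^{S_0}=P'+\mathbb C^{S_0}.$$
Hence $S_0$ has the same closure $S$ in both graphs. By Lemma 1, $G/S=G'/S$, so $e(S)=e'(S)=:e$. Put $s=\rho(S)$, $s'=\rho'(S)$ and $k=|S\setminus S_0|$.

The spaces $A=U|_S$ and $A'=U'|_S$ have dimensions $s$ and $s'$. They are orthogonal with respect to $D$, and $D$ is injective on each.

Suppose $e=0$. If $|S|\ge2$, then $S=L=L'$. If $|S|\le1$, then $L=L'=\emptyset$, and orthogonality forces $S=\emptyset$. Either way, (i) holds. Assume from now on that $e\ge1$.

We claim the following.

> (Q) In neither graph is $S_0$ the union of two sets of smaller rank.

If (Q) fails for $G'$, there are $u_1,u_2\in U'$ whose supports in $S_0$ are nonempty and disjoint. For every derivation, $u_1^\top(\partial M')u_2=0$ and $u_1^\top(\partial D)u_2=0$. Taking $\partial\Lambda=0$ gives
$$(\Lambda^\top u_1)^\top(\partial\Phi)(\Lambda^\top u_2)=0$$
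for every symmetric $\partial\Phi$. This is impossible because $Mu_j=-Du_j\ne0$. The argument for $G$ is the same.

*Step 2: the dimension count.* Independence gives $\mathrm{td}(M/M')\ge f$. Given $(P,P',D)$, the matrix $M'$ is determined up to $\mathrm{Sym}^2(P\cap P')$, and $\dim(P\cap P')=r'-s$. Thus
$$\mathrm{td}(P,D/P')\ge f+r's-\binom s2 .$$
When $\hat P$ is fixed, $\lambda_h$ can move modulo $P$ in at most $s-c_h$ dimensions. Fixing $A$ removes this freedom for $C_h\subseteq S$, and $\mathrm{td}(A)=\sum_{C_h\subseteq S}(s-c_h)$. Using $r+s=r'+s'$ and Lemma 2(b), we obtain
$$\mathrm{td}(A,A',D)\ge \mathrm{td}(A)+\mathrm{td}(A')+|S|-ss'+e. \tag{3}$$

Let $P_1$ be the span of the inner columns, and let $\tilde A=P_1^\perp\subseteq\mathbb C^S$. Then $\dim\tilde A=s+m$ and $\mathrm{td}(A)=\mathrm{td}(\tilde A)+ms$. Define
$$\kappa=\mathrm{td}(\tilde A)+\mathrm{td}(\tilde A')+|S|-\mathrm{td}(\tilde A,\tilde A',D)\ge0 .$$
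Let the pairing $w^\top Dw'$ on $\tilde A\times\tilde A'$ have rank $q$, with left and right kernels $R$ and $R'$. Put $B=A\cap R$ and $B'=A'\cap R'$, of dimensions $\beta$ and $\beta'$. Write $t=s-\beta$ and $t'=s'-\beta'$. Orthogonality gives $\delta:=q-t-t'\ge0$.

In the product of the two Grassmannians, the orthogonal pairs $(A,A')$ with these intersection dimensions have codimension
$$\beta(q-t)+\beta'(q-t')+tt'=ss'-\beta\beta'+\delta(\beta+\beta').$$
Comparison with (3) gives
$$e+\kappa+\delta(\beta+\beta')\le\beta\beta' . \tag{4}$$
In particular, $\beta,\beta'\ge1$.

*Step 3: a bound for $\kappa$.* For $w\in R$ and $w'\in R'$, write $Dw'=\sum y_h(w')\lambda_h$ and $Dw=\sum y_h'(w)\lambda_h'$, summing over inner factors. Differentiating $w^\top Dw'=0$ gives
$$w^\top(\partial D)w'=\sum_h y_h(w')\,w^\top\partial\lambda_h+\sum_h y_h'(w)\,w'^\top\partial\lambda_h' . \tag{5}$$
Let $\mathcal T$ be the space of bilinear forms on $R\times R'$ spanned by
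$$w_iw_i'\ \ (i\in S_0),\qquad w_iy_h(w')\ \ (i\in C_h),\qquad y_h'(w)w_i'\ \ (i\in C_h').$$
Equation (5) imposes $\dim\mathcal T$ independent conditions on $(\partial\tilde A,\partial\tilde A',\partial D)$. Also, $\partial D$ vanishes outside $S_0$. Hence
$$\kappa\ge k+\dim\mathcal T . \tag{6}$$
If equality holds, every tangent vector satisfying these conditions comes from a derivation.

*Step 4: $\beta=1$ or $\beta'=1$.* Say that $B$ is spanned by $u$. By (4) and (6), the vectors of $B'$ with support disjoint from that of $u$ form a space of dimension at least $\beta'-\kappa\ge e$.

Let $T$ be the zero set of $u$ in $S$, and let $T'$ be the closure of $S\setminus T$ in $G'$. Write their ranks as $s-j$ and $s'-j'$. Then $j\ge1$ and $j'\ge e$. Adding Lemma 2(c) for the two graphs gives
$$2j'\ge2e\ge e(T)+e'(T')+\binom{j+1}2+\binom{j'+1}2+(j-1)|T|+(j'-1)|T'|+2|T\cap T'| .$$
Since $T'\ne\emptyset$, this forces $j=j'=e=1$ and $e(T)=e'(T')=0$. It also forces $T\cap T'=\emptyset$ and equality in both uses of Lemma 2(c). Hence $|T|=|T'|$.

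If this common size is one, then $L=\emptyset$ and $|S|=s=2$, contrary to (Q). Otherwise $T=L$ and $T'=L'$, since the graphs are standard. The equality condition in Lemma 2(c) now gives (E1).

*Step 5: $\beta,\beta'\ge2$.* Put $p=\dim DR\ge\beta$ and $p'=\dim DR'\ge\beta'$. Choose a set $J$ of $p'$ inner factors whose functionals $y_j$ are independent. The vectors of $A$ vanishing on $C_j$ form a space of dimension $c_j$. Therefore
$$\dim\mathcal T\ge\sum_{j\in J}\dim R|_{C_j}\ge\sum_{j\in J}\dim B|_{C_j}\ge\sum_{j\in J}(\beta-c_j)\ge p'(\beta-1)-\omega . \tag{7}$$
Moreover, $m=\dim R+q-s$ and $\dim R\le p+k$. Combining these with (4), (6) and Lemma 2(b) gives
$$\beta\beta'\ge f+\chi+\binom s2-s'+\beta+\beta'-p+p'(\beta-1)+\delta(\beta+\beta'-1). \tag{8}$$
Add the same inequality with the graphs interchanged. The result is
$$2\ge\binom{s-1}2+\binom{s'-1}2+f+f'+\chi+\chi'+(p'-\beta')(\beta-2)+(p-\beta)(\beta'-2)+6\delta . \tag{9}$$
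Thus $\delta=0$ and $s,s'\in\{2,3\}$.

*Step 6: one of the ranks is two.* If $s=2$, the flats of rank one partition $S\setminus L$ into $m+2$ classes. The space $\tilde A$ has a basis with one vector supported on each class. By (Q), at least three classes meet $S_0$. Lemma 2(b) reads
$$e=f+\chi+|L|+1-m. \tag{10}$$

Suppose $s=s'=2$, so that $q=0$. Let $\nu$ count the nonempty intersections of a class of $G$ with a class of $G'$. Each imposes its own linear equation on $D$. Hence $\kappa\ge\nu\ge m+2-|L'|$.

By (4) and (10), $2|L|\le1+|L'|$, and symmetrically. Since neither size is one, $L=L'=\emptyset$. Now $3\le\nu\le4-e$, so $e=1$ and the graphs have the same three classes.

It remains to show that $|S|$ is even. Write $A'=\{\sum\alpha_au_a':\sum\alpha_a=0\}$, where $u_a'$ has support class $a$. Since $q=0$, we have $Du_a'=\Lambda\gamma_a$ with $\gamma_a\ne0$ supported on the factors of that class. The identity $Mu'=-Du'$ on $U'$ gives (1).

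If $|S|$ were odd, (2) would give a perfect matching in the complete tripartite graph with parts of sizes $n_a-1$. The generic skew-symmetric matrix in (1) would then be nonsingular (Tutte, 1947). Thus $|S|$ is even, and (iii) holds.

Next suppose $s=3$ and $s'=2$. By (9), $f'+\chi'\le1$, so $L'=\emptyset$. Equation (10) for $G'$ then forces $m'=e=f'+\chi'=1$. Thus (9) and (8) are equalities, and $f=\chi=k=0$.

It follows that $p'=3-q=\beta$, so (9) gives $\beta=2$. Then (8) gives $p=3$, whence $m=1$. Lemma 2(b) now gives $e\ge2$, a contradiction.

*Step 7: $s=s'=3$.* Every inequality used for (9) is now an equality. We record the consequences for $G$; they also hold for $G'$.

We have $f=\chi=0$ and $L=\emptyset$. Also $\mathbb C^{S\setminus S_0}\subseteq R$, so all inner sets lie in $S_0$. We discard the other coordinates. Then
$$\dim R=p,\qquad \dim\tilde A=p+q,\qquad m=p+q+k-3,\qquad e=3-m+\omega .$$
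Every inner factor of rank one belongs to $J$. The space $\mathcal T$ is spanned by the forms $w_iy_j(w')$ with $j\in J$ and $i\in C_j$.

Let $(a_j')$ be the basis of $R'$ dual to $(y_j)$. By equality in (7), any $u\in A$ vanishing on $C_j$ belongs to $B$. Every form in $\mathcal T$ vanishes at $(u,a_j')$, including the forms $w_iw_i'$. Since $C_j$ is a flat, this proves
$$\mathrm{supp}(a_j')\subseteq C_j . \tag{11}$$

*Step 7a: $\beta=3$ or $\beta'=3$.* Say $\beta=3$. Then $p'=\beta'$, so all $a_j'$ belong to $A'$.

Suppose that $O$ is an inner set of rank one. By (11), $\rho'(S_0\setminus O)\le4-|O|$. Two points of $O$, and the rest of $S_0$, would then violate (Q) for $G'$. Thus $\omega=0$.

If $\beta'=2$, then $q=1$ and $p\ge3>p'$. This gives $e(S)<e'(S)$, which is false. Hence $\beta'=3$, and so $\omega'=0$, $q=0$, $p=p'=3$ and $e=3-k$. In particular, $k\le2$.

The three vectors $a_j'$ form a basis of $A'$, so the three lines $C_j$ cover $S_0$. The points missed by two of them have $\rho'$-rank at most one. There is therefore at most one such point, and by (Q) there is exactly one.

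Each line has at least three points, and two distinct lines share at most one. The lines consequently have the form in (E2). By Lemma 1(a), applied to the span of the inner columns, there are $|S_0|-3=3$ inner factors. The same holds for $G'$, whose lines are the complements by (11). This is (E2).

*Step 7b: $\beta=\beta'=2$.* Here $q=2$. Equation (8) gives $p=p'$, and hence $\omega=\omega'$. Let $O$ and $O'$ be the common zero sets of $R$ and $R'$.

Since $\dim R|_{C_j}=2-c_j$, every inner set of rank one lies in $O$. Also $\rho(O)\le1$. Thus $|O|\le\omega+1$, and likewise $|O'|\le\omega+1$.

The set $J$ contains $g=p-\omega$ lines, which we number $1,\ldots,g$. They give a basis $\xi_j\otimes y_j$ of $\mathcal T$, where the $\xi_j$ are functionals on $R$. The corresponding basis obtained from $G'$ shows that the $\xi_j$ are independent. Thus the only forms of rank one in $\mathcal T$ are multiples of basis elements, and the two bases agree up to order and scale.

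It follows that $S_0\setminus(O\cup O')$ splits into sets $Z_1,\ldots,Z_g$, where $w_iw_i'$ is proportional to $\xi_j\otimes y_j$ for $i\in Z_j$. We have
$$Z_j\subseteq\mathrm{supp}(a_j')\subseteq C_j\cap\bigl(Z_j\cup(O\setminus O')\bigr).$$
The symmetric statement holds for vectors $a_j\in R$. The vector $Da_j'\in P_1$ involves $\lambda_j$, so it is not supported in a flat of rank one. Hence $|Z_j|\ge2$.

Call $j$ *detached* if $a_j'$ is supported on $Z_j$. We show that no index is detached.

Suppose $j$ is detached. For a diagonal $\dot D$ on $Z_j$, with $\tilde A$ and $\tilde A'$ fixed, (5) is one linear condition. The requirement $\dot Da_j'\in P_1$ is two conditions. By equality in (6), there is a derivation fixing $\tilde A$ and $\tilde A'$ with $(\partial D)a_j'\notin P_1$.

Differentiating $Da_j'\in P_1$ shows that $\partial a_j'$ belongs to $\tilde A'\setminus R'$. It is also supported on $Z_j$. Since $\dim\tilde A'|_{Z_j}=2$, the space $\tilde A'$ splits into its parts on $Z_j$ and on the complement. Therefore $C_j'=Z_j$, the vector $a_j$ is supported on $Z_j$, and $\tilde A$ splits in the same way. The pairing has rank one on this block.

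Since $q=2$, at most two indices are detached. Remove their sets $Z_j$ from $S_0$, leaving $T$. By (Q), $T\ne\emptyset$. It follows that $O\cup O'\ne\emptyset$, so the pairing on $T$ is nonzero. Hence exactly one index is detached, and the pairing on $T$ has rank one. By (Q), $\rho(T)=\rho'(T)=3$.

There are points $o\in O\setminus O'$ and $o'\in O'$. Indeed, an index that is not detached supplies them. If there is no such index, then $T=O\cup O'$, and the two ranks supply them.

The pairing on $T$ is therefore a multiple of $w_ow_{o'}'$. Equation (5) allows a derivation that fixes $\tilde A$ and $\tilde A'$ and changes only $d_o$. Applying it shows that $w_o'$ is proportional to $w_{o'}'$ on $\tilde A'$. Then $o\in O'$, a contradiction.

Thus $O\ne\emptyset$, and every line $C_j$ contains $O$. (If $g=0$, then $O\ne\emptyset$ because $\omega=p\ge2$.) The coordinates in $O\cup C_1\cup\cdots\cup C_g$ span at most $g+1$ dimensions of the dual of $\tilde A$. The remaining coordinates lie in $O'$ and number at most $\omega+1$.

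Since $\dim\tilde A=g+\omega+2$, both bounds are attained. Hence $O'$ meets no inner set, and the lines $C_j$ are independent modulo $O$ in the dual of $\tilde A$. Every inner set is therefore $O$ or one of these lines.

So every $C_h$ contains $O$, and $0\le e(O)=1-|O|$. We conclude that $O=\{o\}$, $\omega=0$ and $C_j=Z_j\cup\{o\}$. Symmetrically, $C_j'=Z_j\cup\{o'\}$, with $o'\ne o$.

Finally, $g=p\ge2$ and $e=4-g-k\ge1$. Lemma 2(c), with $e(C_j)\ge1$, gives
$$|Z_j|\le\sum_{l\ne j}|Z_l|+2-g .$$
These are the conditions of (E3). Q.E.D.

The definitions of standard graphs and critical triads use $\dim\mathcal V_G$. The next theorem obtains it from the graph.

**THEOREM 2**

Suppose $|L|\ne1$, as step 1 of the reduction ensures. Let $\Delta^*(S)=\Delta(S)-1$ for a triad, and $\Delta^*(S)=\Delta(S)$ otherwise. Then
$$\dim\mathcal V_G=\min\{\Delta^*(S):S\in\{L,C_1,\ldots,C_r\}\}.$$
A standard form, its exchanges and its critical triads can be computed in polynomial time. Equivalence of arbitrary measurement graphs can be decided in polynomial time. □

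**PROOF OF THEOREM 2**

By Lemmas 2 and 3, $\dim\mathcal V_G\le\Delta^*(S)$ for every flat. If some flat has $e(S)=0$, equality is attained. Otherwise $G$ is standard, and Theorem 1 with $G'=G$ supplies a critical triad.

Now let $S\ne L$ be a flat that is not among the $C_h$. Then $m=0$, so $S$ is not a triad. Lemma 2(b) gives $e(S)\ge e(L)$, with equality only if $|S|=1$. Thus the listed flats suffice, both for the minimum and for the standard form.

The flat of an exchange is the closure of a union of at most two sets $C_h$. All required ranks are computed by bipartite matching. Q.E.D.

We can now answer the question about total effects. Take a standard form $G^*$ of $G$. Let $N_0$ be the intersection of its sets $C_h$, with $N_0=E$ if it has no factors. Let $N$ be the union of $N_0$, the supports of its exchanges, and its critical triads.

**THEOREM 3**

(a) The variance $\psi_i$ is identifiable without the graph if and only if $i\notin N$. In that case it is a rational function of $\Sigma$.

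(b) Let $X_x^*$ be the treatment and $X_y^*$ the response. Let $\boldsymbol Z$ satisfy the back door criterion (Pearl, 2000), and consist of observed variables and of true scores with indices outside $N$. Suppose that all indices are distinct, and that the total effect $\tau_{yx}$, the coefficient of $X_x^*$ in the regression of $X_y^*$ on $X_x^*$ and $\boldsymbol Z$, is generically defined and nonzero. Then $\tau_{yx}$ is identifiable without the graph if and only if $x\notin N$. □

The true score of a surrogate with one parent is that parent, expressed in the surrogate's units. Thus no sign ambiguity remains in (b).

**PROOF OF THEOREM 3**

Let $i\notin N$, and let $G'$ be an equivalent standard graph. By Theorem 1, independent solutions for $G^*$ and $G'$ have the same $\psi_i$. Any two solutions are independent of a third solution for $G^*$, so all solutions agree.

Thus $\psi_i$ is fixed by every automorphism of $\mathbb C$ over $\mathbb Q(\Sigma)$, and $\psi_i=a(\Sigma)/b(\Sigma)$ for polynomials $a,b$. The identity $b(\Sigma)\psi_i=a(\Sigma)$ then holds for all parameters of $G'$.

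This identity extends to any graph with standard form $G'$. Step 2 only enlarges $\mathcal X_G$. Step 1 changes only $\psi_j$, where $L=\{j\}$. This $j$ belongs to every $C_h'$, so Theorem 1 places it in $N$. This proves sufficiency in (a).

For necessity, note that a generic parameter of $G$ gives a fit by $G^*$.

If $i\in N_0$, add a factor whose only child is $i$, and move part of $\psi_i$ into it. This gives another minimal fit.

Next let $i$ lie in a critical triad. Then step 2 was not used, so the fit by $G^*$ is generic. It is also a fit by the equivalent graph $(G^*)^+$, whose parametrization has maximal rank there. The real fiber is locally a manifold of the generic fiber dimension, so it contains generic parameters. By Lemma 3, $\psi_i$ is not constant on it.

Finally, let $i\notin N_0$ lie in the support of an exchange producing $G'$. This graph has no triad: either $L'\ne\emptyset$, or all its sets have rank at least two. Theorem 1, applied to $G'$ and itself, shows that its variances outside $L'$ are rational in $\Sigma$. Those in $L'$ are free.

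Hence a real generic $\Sigma$ has a real solution for $G'$ that is independent of the given solution for $G$. It satisfies $\psi_i'\ne\psi_i$. For (E1), this holds because $i\in L'$. For (E2) and (E3), it follows from Theorem 1, since the two graphs determine the support. Lemma 5 completes the proof of (a).

For (b), let $\sigma_{xy\cdot z}$ and $\sigma_{xx\cdot z}$ be the partial covariances of the observed variables $X_x,X_y$ given $\boldsymbol Z$. They are identifiable by (a), and
$$\tau_{yx}=\frac{\sigma_{xy\cdot z}}{\sigma_{xx\cdot z}-\psi_x}.$$
The numerator is generically nonzero, so $\tau_{yx}$ and $\psi_x$ determine each other. Q.E.D.

Consider example (a) of Section 1.2. Its standard form is $\{1,2,5\},\{3,4,5\}$, with $\Delta(\emptyset)=12$ and $\Delta(C_h)=13$. It has no exchange or triad, so $N=\{5\}$. The effect of $X_1^*$ on $X_3^*$, adjusted for $X_5$, is therefore identifiable without the graph.

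If the covariate is omitted, a standard form has $L=\{1,2\}$ and admits (E1). Then $N=E$, although the two-surrogate model is identifiable when its graph is known. Example (b) is standard and admits (E2), so again $N=E$.

As a last example, arrange nine surrogates in a $3\times3$ array, with one factor for each row and each column. This is a multitrait-multimethod design in which all six factors are correlated. Every surrogate has two parents. Here $\Delta(\emptyset)=42$ and $\Delta(C_h)=47$, and there is no exchange or triad. Thus $N=\emptyset$. The standard graph, the rank of $M$ and all error variances are generically determined by the covariance matrix.

## 4 CONCLUSION

For linear measurement models with uncorrelated errors and a generic factor covariance matrix, we have classified all graphs that impose the same equality constraints. The classification shows exactly which error variances can be recovered when the graph is selected by least dimension. It thereby decides identification of the back door effects in Theorem 3, even when other parameters remain ambiguous.

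Three limitations remain. First, we do not cover general correlated errors, studied by Vicard (2000) and Grzebyk et al. (2004), or equality restrictions on $\Phi$. Second, inequality constraints may separate equivalent graphs at particular covariance matrices. Non-identifiability here means failure on a set of positive measure. Third, our algorithms analyze and compare given graphs. Finding a minimal fit efficiently from data is a separate problem.
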